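# Dynamic Assortment in Online Platforms without a Model of Sellers: When Two-Way Learning Has Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform shows assortments of sellers to arriving customers. Each customer may send one proposal, and after every $K$ arrivals each seller accepts at most one. Roy, Sunar and Swaminathan (2026) posed the problem of learning both sides' preferences under fixed multinomial logit models. We keep unknown logit customers, but allow each seller any random utility model, changing arbitrarily from cycle to cycle. Regret is measured against the best static assortment policy in hindsight. With $N$ sellers, $C$ customer types and $T$ arrivals, we give an efficient policy with regret $\widetilde O(\sqrt{C(N+K)T})$. If $K\ge2$ and the relevant probabilities are bounded away from zero, a second efficient policy has worst-case regret $O(\log T)$, with no gap condition and no stationarity of sellers. Both rates in $T$ are optimal, the first up to a logarithm. Logarithmic regret is impossible when $K=1$, so it is a consequence of competition among proposals.

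**Key words:** assortment optimization; two-way learning; two-sided platform; random utility; adversarial bandits

## 1. Introduction

On a service platform, a customer's choice is only a request. A transaction occurs if the seller accepts it, and a seller holding several requests can accept only one. The value of displaying a seller therefore depends on both sides' preferences and on what other customers are shown.

Roy, Sunar and Swaminathan (2026), hereafter RSS, call the resulting problem *two-way learning* (TWL). They give both sides fixed multinomial logit (MNL) models with unknown weights. They argue that TWL has polylogarithmic worst-case regret, in contrast with the $\sqrt T$ rate of one-sided assortment learning.

Their work raises two questions. First, does the platform need a model of its sellers? Sellers' calendars, outside offers and standards change, and they react to details that the platform does not record. Second, can a second side really lower worst-case regret? We show that no model of sellers is needed beyond utility maximization, and we identify conditions under which the answer to the second question is yes.

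### 1.1. Summary of Main Results and Contributions

Sellers' preferences and the customer mix may change arbitrarily between cycles, which we call epochs. From a seller, our policies observe only whether she matched. The benchmark is the best static policy, which may be randomized and personalized by customer type.

Theorem 1 gives regret $O(\sqrt{C(N+K)T}\log(NCT))$ for every assortment capacity. When $K=O(N)$, this is, up to the logarithm, the cost of running one ordinary $N$-armed bandit per customer type.

Theorem 2 gives regret $O(\log T)$ when $K\ge2$ and probabilities are bounded below. The bound is uniform over instances, including those with arbitrarily close ties. A learning policy must randomize when it is unsure, and on a two-sided platform that randomization can be timed to avoid collisions between proposals. The extra matches pay for the exploration.

Theorem 3 gives lower bounds. For the market sizes specified there, the worst-case rates in $T$ are as follows.

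| | $K=1$ | $K\ge2$ |
|---|---|---|
| Arbitrary probabilities | $\widetilde\Theta(\sqrt T)$ | $\widetilde\Theta(\sqrt T)$ |
| Probabilities bounded below | $\widetilde\Theta(\sqrt T)$ | $\Theta(\log T)$ |

The hard instances for $K=1$ satisfy the assumptions of RSS, and on them our benchmark equals their clairvoyant. Their polylogarithmic bound therefore cannot hold uniformly over instances. We use none of their results.

Our results have three limitations. Customer types are i.i.d. within an epoch, except in §6.3. For $K\ge2$, our benchmark is weaker than the clairvoyant, although it earns at least a $1-1/e$ share of her reward in stationary markets. Finally, the constant in Theorem 2 is a polynomial of high degree.

### 1.2. Related Literature

One-sided MNL learning has worst-case regret $\widetilde\Theta(\sqrt{NT})$ against the best fixed assortment (Agrawal et al. 2019, Chen and Wang 2018). Its logarithmic bounds depend on gaps (Yang 2020). Two-sided assortment with known preferences is studied by Ashlagi et al. (2022), Aouad and Saban (2023), and El Housni and Hennebelle (2026). Besides RSS, the closest learning models are those of Kim and Oh (2025) and Shibukawa et al. (2026), who assign agents directly under fixed parametric preferences.

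The number of matches is a submodular function of the proposals. Bandit submodular optimization usually competes with a fraction of the optimum. Niazadeh et al. (2021) obtain $T^{2/3}$ bounds of this kind, and Nikolaou and Terzi (2026) obtain $\sqrt T$ under a cardinality constraint. Our bounds have no approximation factor relative to the static benchmark. If customers' weights were known, Lemma 1 would permit general bandit convex optimization (Bubeck et al. 2017), at a much larger cost in the dimension. Curvature alone cannot explain Theorem 2, since strongly convex bandits have regret $\Omega(\sqrt T)$ (Shamir 2013). Closest in spirit to that theorem is Bhaskara et al. (2023), where permission to probe several options removes the $\sqrt T$ term.

We borrow several tools:

- Concavity of coverage under independent sampling is the idea of Dughmi et al. (2011).
- Our estimators adapt likelihood-ratio gradients (Williams 1992) and importance weighting (Auer et al. 2002).
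- Mirror descent over optimistic feasible sets follows Jin et al. (2020).
- We estimate MNL weights by comparison with the outside option, as do Saha and Gaillard (2024).
- The use of a logarithmic barrier for data-dependent bounds follows Wei and Luo (2018).

### 1.3. Organization

Section 2 gives the model and §3 the policies. Sections 4 and 5 state the upper and lower bounds. Section 6 gives extensions and §7 concludes. Proofs are in the Electronic Companion.

## 2. Problem Formulation

There are $N$ sellers, $C$ customer types and $M$ epochs of $K$ periods, with $T=MK$. In epoch $m$, customer types $c_t$ are drawn independently from an unknown distribution $q_m$. The platform sees $c_t=z$ and shows a set $S_t$ of at most $B$ sellers. The customer's choice $\zeta_t$ is a seller $i\in S_t$ or the outside option $0$, with probabilities
$$p_{zi}(S)=\frac{v_{zi}}{1+v_z(S)},\qquad p_{z0}(S)=\frac1{1+v_z(S)},\qquad v_z(S)=\sum_{i\in S}v_{zi}.$$
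The weights $v_{zi}\in[0,1]$ are fixed and unknown.

In each epoch, seller $i$ has a hidden state that includes her outside utility. Given the state, proposals receive independent utilities whose laws depend on the customer's type. At the end of the epoch she takes the best proposal if it beats her outside option. Let $A_{iz}\in[0,1]$ be the probability, given her state, that a type-$z$ proposal does so, in which case we call it *acceptable*. She matches exactly when she holds an acceptable proposal. Let $U_i$ indicate that she stays unmatched.

The law of the random array $A$ is arbitrary and may depend on $m$. These laws and the $q_m$ are fixed in advance. States are independent of the past, of the platform's randomization, and of customers' arrivals and choices. The MNL sellers of RSS are the case $A_{iz}=1-e^{-u_{iz}E_i}$ with $E_i$ standard exponential: proposals of total weight $W$ are then all rejected with probability $1/(1+W)$.

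We omit the indices $m$ and $z$ when they are clear, and write $|x|=\sum_i x_i$.

### 2.1. Static Policies

A *static policy* assigns to each type a distribution $y_z$ over assortments and samples it independently for each customer. Its proposal probabilities are $x_{zi}=\sum_S y_z(S)p_{zi}(S)$. Let $F_m(x)$ be its expected number of matches in epoch $m$, and put
$$s_i=\sum_z q_zx_{zi}A_{iz},\qquad r_i=\mathbb E[(1-s_i)^{K-1}],\qquad g_{zi}=\mathbb E[A_{iz}(1-s_i)^{K-1}].$$
Here $g_{zi}$ is the marginal value of a proposal, and $0\le g_{zi}\le r_i\le1$.

**Lemma 1.** *We have $F_m(x)=\sum_i\mathbb E[1-(1-s_i)^K]$. For any static $x^*$,*
$$F_m(x^*)-F_m(x)\le K\sum_zq_z\langle g_z,x_z^*-x_z\rangle.\tag{1}$$
*In an epoch that follows the static policy $x$, every period $t$ satisfies*
$$\mathbb E[U_i\mid c_t=z,S_t,\zeta_t]=r_i-g_{zi}\mathbf 1[\zeta_t=i].\tag{2}$$

Let $\mathcal E=\{e\in[0,1]^N:|e|\le B\}$. For $e\in\mathcal E$, lay intervals of lengths $e_i$ end to end and select those hit by a uniformly shifted copy of the integers. The resulting distribution $\mu_e$ has marginals $e$. It is supported on at most $N+1$ assortments, each of size $\lfloor|e|\rfloor$ or $\lceil|e|\rceil$. For weights $v$, define
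$$y_{e,v}(S)=\mu_e(S)\frac{1+v(S)}{1+v\cdot e},\qquad \mathcal X(v)=\Big\{\Big(\frac{v_ie_i}{1+v\cdot e}\Big)_i:e\in\mathcal E\Big\}.$$
The next lemma is the familiar sales-based description of MNL choice (Davis et al. 2013, Gallego et al. 2015).

**Lemma 2.** *Under weights $v$, the distribution $y_{e,v}$ has proposal probabilities $v_ie_i/(1+v\cdot e)$. Any distribution $y$ has proposal probabilities of this form, with $e$ the marginals of the distribution proportional to $y(S)/(1+v(S))$. If $\bar v\ge v$ and $\bar v>0$, then*
$$\mathcal X(v)\subseteq\mathcal X(\bar v)=\Big\{x\ge0:\ \frac{x_i}{\bar v_i}\le1-|x|\ \ \forall i,\quad \sum_i\frac{x_i}{\bar v_i}\le B(1-|x|)\Big\}.$$
*In particular, $\mathcal X(\bar v)$ is convex and closed under decreasing coordinates.*

### 2.2. Performance Evaluation via Regret

An admissible policy may use all past observations, including the proposals made so far in the current epoch. Its regret is
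$$\mathrm{Reg}(T)=\max_{x^*\text{ static}}\sum_{m=1}^MF_m(x^*)-\mathbb E[\text{number of matches}].$$
The benchmark class includes the "single best assortment" policies used by RSS in their lower bound. Their *clairvoyant* knows all preference distributions and the arrival sequence, and adapts to proposals. She does not know future choices or sellers' states.

**Proposition 1.** *If $q_m$ and the law of $A$ do not depend on $m$, the best static policy earns at least $1-(1-1/K)^K>1-1/e$ times the clairvoyant's expected reward.*

This is the usual factor for i.i.d. allocation with known coverage valuations (Kapralov et al. 2013).

## 3. The Algorithms

Let $L=\log(2NCT^2)$. In each epoch, both policies solve at most $C$ convex programs with $N$ variables and $O(N)$ linear constraints. We treat these programs as solved exactly.

### 3.1. The TWL-MW Algorithm

This multiplicative-weights policy starts from $w_{zi}=1/N$ and uses $\eta=\frac12\sqrt{C/((N+K)T)}$. Each epoch has three steps.

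**Step I: Bound the customers' weights.** Let $n_{zi}$ count earlier type-$z$ customers who saw $i$ and chose either $i$ or $0$. Let $Y_{zi}$ count those who chose $i$. Set
$$\nu^\pm_{zi}=\min\Big\{\frac12,\frac{(\sqrt{Y_{zi}}\pm\sqrt L)_+^2}{n_{zi}\vee1}\Big\},\qquad \bar v_{zi}=\frac{\nu_{zi}^+}{1-\nu_{zi}^+},\qquad \underline v_{zi}=\frac{\nu_{zi}^-}{1-\nu_{zi}^-},$$
and let $\rho_z(S)=(1+\underline v_z(S))/(1+\bar v_z(S))$.

**Step II: Offer assortments.** Let $\tilde x_z$ minimize
$$\mathcal B(x,w_z)=\sum_i\big(x_i\log(x_i/w_{zi})-x_i+w_{zi}\big)$$
over $\mathcal X(\bar v_z)$. For the whole epoch, follow the static policy that would produce $\tilde x$ under weights $\bar v$.

**Step III: Update.** Compute
$$\widehat G_{zi}=U_i\sum_{t:\,c_t=z}\Big(\mathbf 1[\zeta_t\ne i]+\bar v_{zi}\mathbf 1[\zeta_t=0,\ i\in S_t]-\frac{\rho_z(S_t)}{\tilde x_{zi}}\mathbf 1[\zeta_t=i]\Big),$$
where $t$ ranges over the epoch, and set $w_{zi}=\tilde x_{zi}\exp(\eta\widehat G_{zi})$.

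An unmatched seller thus gains weight, but is penalized for the types whose proposals she turned down.

### 3.2. The TWL-Steer Algorithm

This policy requires $K\ge2$ and a parameter $\omega\in(0,1]$. Assume $N\ge2$, since a lone seller should always be shown. Put
$$H=N+1,\qquad \delta=\frac{\omega^6}{32KH^9},\qquad b=4N\delta.$$

**Initialization.** Show each seller alone until every type has seen her $\lceil8L/\delta^2\rceil$ times. Take the proposal frequency $\nu$ in that many responses, cap it at $1/2$, and set $\hat v_{zi}=\nu/(1-\nu)$. Finish the current epoch arbitrarily. Start each $e_z$ at $(1/N,\dots,1/N)$.

In every later epoch, set $y_z=y_{e_z,\hat v_z}$ and toss a fair coin to choose one of the following.

**Learning epoch.** Follow the static policy $y$. Using the epoch's first period, compute
$$\phi_{zi}=\mathbf 1[c_1=z]\,U_i\big(\hat v_{zi}\mathbf 1[\zeta_1=0,\ i\in S_1]-\mathbf 1[\zeta_1=i]\big),\qquad \hat h_{zi}=\frac{1+\hat v_z\cdot e_z}{e_{zi}}\phi_{zi}-\hat v_{zi}\sum_k\phi_{zk}.$$
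Let $\tilde h_{zi}=\hat h_{zi}+b$ if $e_{zi}\le1/2$, and $\tilde h_{zi}=\hat h_{zi}-b$ otherwise. Replace $e_z$ by the maximizer of
$$\delta\langle\tilde h_z,e\rangle-\mathcal B_\psi(e,e_z)\quad\text{over}\quad\{e\in(0,1)^N:1\le|e|\le B\},$$
where $\mathcal B_\psi$ is the Bregman divergence of $\psi(e)=-\sum_i\log(e_i(1-e_i))$.

**Steering epoch.** Make no update. For each type $z$, let $S^0,S^1$ be the two most likely assortments under $y_z$, with probabilities $y^0\ge y^1$. Choose $i\in S^0\setminus S^1$ if possible, and any $i\in S^0$ otherwise. Follow $y$, except when the first two customers both have type $z$ and the first saw $S^0$. In that case, change the second customer's distribution as follows.

- If the first customer proposed to $i$, move probability $y^1$ from $S^0$ to $S^1$.
- If she made no proposal, move probability $\hat v_{zi}y^1$ from $S^1$ to $S^0$.

The two moves nearly cancel on average, but they make a second proposal to $i$ less likely.

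## 4. Upper Bounds on the Performance of the Proposed Algorithms

Throughout, $c$ denotes a universal constant.

**Theorem 1.** *On every instance, TWL-MW has*
$$\mathrm{Reg}(T)\le cL\sqrt{C(N+K)T}.$$

**Assumption 1.** *We have $K\ge2$. For all epochs, sellers, types and static policies,*
$$q_z\ge\omega,\qquad v_{zi}\ge\omega,\qquad \kappa_{zi}:=\mathbb E[A_{iz}^2(1-s_i)^{K-2}]\ge\omega.$$

The last condition only requires acceptance probabilities to be bounded below. Since $s_i\le1/2$, we always have $\kappa_{zi}\ge2^{2-K}(\mathbb EA_{iz})^2$. For MNL sellers with weights in $[u_0,1]$, and mixtures of them, $\kappa_{zi}\ge2u_0^2/K^3$. Indeed, given weight $W\le K-2$ from the other periods, the expectation equals $2u^2/[(1+W)(1+W+u)(1+W+2u)]$, where $u=u_{iz}$. The assumption does not separate the values of different assortments.

**Theorem 2.** *On every instance satisfying Assumption 1, TWL-Steer has*
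$$\mathrm{Reg}(T)\le c\,CK^2N^{19}\omega^{-13}\,L.$$

### 4.1. Proof Outline for Theorem 1

Let $\tau$ be the first epoch at whose start some $v_{zi}$ lies outside $[\underline v_{zi},\bar v_{zi}]$. Let $x$ denote the true proposal probabilities of the current policy $y$, and let $\varepsilon_z=\sum_Sy_z(S)(1-\rho_z(S))$. Write $\mathbb E_m$ for expectation given the history before epoch $m$.

The first lemma shows that $\widehat G$ can replace the gradient in (1), at a cost set by uncertainty about customers.

**Lemma 3.** *For $m<\tau$, every type $z$ and every static $x^*$,*
$$Kq_z\langle g_z,x_z^*-x_z\rangle\le\langle\mathbb E_m\widehat G_z,x_z^*-\tilde x_z\rangle+4Kq_z\varepsilon_z,\qquad \sum_i\tilde x_{zi}\mathbb E_m\widehat G_{zi}^2\le5(N+K)Kq_z.$$

The second bounds this cost, even though estimates are frozen during each epoch. It uses the fact that projection never increases a coordinate.

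**Lemma 4.** *We have $\mathbb P(\tau\le M)\le1/T$. If $T\ge C(N+K)$, then*
$$\mathbb E\sum_{m<\tau}\sum_zKq_{mz}\varepsilon_{mz}\le cL\sqrt{C(N+K)T}.$$

### 4.2. Proof Outline for Theorem 2

Measure the amount of randomization in epoch $m$ by
$$D_m=\sum_{z,i}\min\{e_{zi},1-e_{zi}\}.$$
Let $x_m$ be the true proposal probabilities of $y$ in that epoch. In the next two lemmas, we condition on an initialization with $\|\hat v-v\|_\infty\le\delta$, and $m$ ranges over the later epochs.

**Lemma 5.** *For every static $x^*$,*
$$\mathbb E\sum_m\big(F_m(x^*)-F_m(x_m)\big)\le\frac{cCKN^2L}{\delta}+8KH^2\delta\;\mathbb E\sum_mD_m.$$

**Lemma 6.** *A steering epoch has expected reward at least $F_m(x_m)+\omega^6D_m/(2H^7)$.*

The cost of learning and the gain from steering are both proportional to $D_m$. Our choice of $\delta$ makes them cancel.

## 5. Lower Bounds on the Regret of Any Admissible Policy

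All instances in this section are stationary and have $B=1$. The bounds hold even if the platform knows $q$ and $v$ and sees which proposal each seller accepts.

**Theorem 3.**

*(A) Let $2\le K\le N$, $C\ge28K$ and $T\ge KC^3$. Every admissible policy has regret at least $\sqrt{CKT}/4000$ on some instance.*

*(B) Let $N=C=2$. Every policy that follows a static policy within each epoch has regret at least $c_K\sqrt T$ on some instance with uniform $q$, $v\equiv1$ and $A\ge1/8$. Here $c_K>0$ depends only on $K$. For $K=1$, this covers every admissible policy, and the sellers are MNL with weights at most one.*

*(C) Let $K\ge2$, $N=2$ and $C=1$. Every admissible policy has regret at least $3\log(T/4)/(512K)$ on some instance satisfying Assumption 1 with $\omega=1/(512K^2)$.*

Part (A) shows that Theorem 2 needs a lower bound on probabilities. In its range, it also matches Theorem 1 up to the logarithm whenever $N=O(K)$. Part (B) shows that Theorem 2 needs $K\ge2$ and a departure from i.i.d. displays. Part (C) shows that its rate in $T$ is exact.

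To prove (A), we hide whether a rarely accepted customer creates a match or displaces another customer. Acceptance frequencies of that customer do not reveal the difference.

## 6. Extensions

### 6.1. Customer Features and General Choice Models

Let types be feature vectors $z$ in an arbitrary space, and let $\Pi$ be a finite class of rules mapping features to assortments. The benchmark is the best fixed mixture of rules. Customers may follow any choice model with $p_{zi}(S)\le1/2$ for sellers $i$.

Suppose a forecaster supplies, before each epoch, probability vectors $\tilde p_z(S)$ on $S\cup\{0\}$ and numbers $\rho_z(S)\in[0,1]$ with $\tilde p_z(S)\ge\rho_z(S)p_z(S)$. If customers' choice probabilities are known, take $\rho\equiv1$.

**Theorem 4.** *There is a policy with*
$$\mathrm{Reg}(T)\le7\sqrt{(N+K)T\log|\Pi|}+7\,\mathbb E\sum_t\big(1-\rho_{c_t}(S_t)\big).$$

Sellers may react to features in any way, and the number of types does not enter the first term.

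### 6.2. Customer-Dependent Rewards

Let a match pay an observed amount $\gamma_{miz}\in[0,1]$. Suppose each seller takes an acceptable proposal of highest reward, as is automatic if rewards do not depend on $z$. Replace $U_i$ by one minus her reward, and $A_{iz}$ by $A_{iz}\mathbf 1[\gamma_{miz}>V]$, where $V$ is an independent uniform variable on $[0,1]$. Averaging over $V$ recovers her reward. Lemma 1 and the marginal values used in Lemma 6 are therefore unchanged, and $U_i\in[0,1]$. Theorems 1 and 2 follow by the same proofs, with Assumption 1 applied to the new array.

### 6.3. Arbitrary Arrival Sequences

**Proposition 2.** *On any arrival sequence fixed in advance, TWL-MW earns at least half the reward of the best static policy, minus $cL\sqrt{C(N+K)T}$.*

## 7. Conclusions

A platform can match the best static assortment policy without estimating a model of its sellers. When sellers collect several proposals and probabilities are bounded below, its worst-case loss is logarithmic even if their preferences keep changing. We have not determined the best dependence on market size in Theorem 2, or in Theorem 1 when $K$ is much larger than $N$. We also leave open the worst-case rate for stationary MNL sellers with $K\ge2$ and arbitrarily small weights.

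---

# Electronic Companion

## EC.1. Supplementary Lemmas

We use the following standard facts (Lattimore and Szepesvári 2020).

- If $\tilde x$ is the Bregman projection of $w$ onto a convex set containing $x^*$, then $\mathcal B(x^*,\tilde x)\le\mathcal B(x^*,w)$.
- If $e^+$ maximizes $\delta\langle h,\cdot\rangle-\mathcal B_\psi(\cdot,e)$ over a convex set containing $e^\circ$, then
$$\delta\langle h,e^\circ-e\rangle\le\mathcal B_\psi(e^\circ,e)-\mathcal B_\psi(e^\circ,e^+)+\big[\delta\langle h,e^+-e\rangle-\mathcal B_\psi(e^+,e)\big].\tag{3}$$
- Relative entropy obeys the chain rule and is at most the chi-square divergence. For every event $E$,
$$|P(E)-Q(E)|\le\sqrt{\mathrm{KL}(P\|Q)/2},\qquad P(E)+Q(E^c)\ge\tfrac12e^{-\mathrm{KL}(P\|Q)}.\tag{4}$$

**Lemma EC.1.** *If $X$ is binomial and $n\ge1$ is an integer, then $\mathbb E\min\{1,X/n\}\ge\frac12\min\{1,\mathbb EX/n\}$.*

*Proof.* Lowering the success probability if needed, assume $\mathbb EX\le n$. For integers $X\ge0$, we have $\min\{X,n\}\ge X-X(X-1)/(2n)$. Now use $\mathbb E[X(X-1)]\le(\mathbb EX)^2\le n\,\mathbb EX$. ∎

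**Proof of Lemma 1.** Given $A$, each period independently brings seller $i$ an acceptable proposal with probability $s_i$. This gives the formula for $F_m$. Since $s_i$ is linear in $x$, the function $F_m$ is concave, with partial derivatives $Kq_zg_{zi}$. This proves (1). Conditioning on one period does not affect the others, so the left side of (2) equals $\mathbb E[(1-s_i)^{K-1}(1-A_{iz}\mathbf 1[\zeta_t=i])]$. ∎

**Proof of Lemma 2.** If $\mu$ has marginals $e$ and $y(S)\propto\mu(S)(1+v(S))$, the normalizing constant is $1+v\cdot e$. Summing $y(S)v_i/(1+v(S))$ over $S\ni i$ proves the first two claims. Replacing $e_i$ by $e_iv_i/\bar v_i$ proves the inclusion. The inequalities follow by substituting the inverse map $e_i=x_i/(\bar v_i(1-|x|))$ into the definition of $\mathcal E$. ∎

**Proof of Proposition 1.** For $q_z>0$, let $y_z(S)$ be the clairvoyant's expected number of displays of $S$ to type $z$ per epoch, divided by $Kq_z$. This static policy sends the same expected number of proposals from each type to each seller. Given $A$, a union bound shows that the clairvoyant matches seller $i$ with probability at most $\min\{1,Ks_i\}$. Concavity and monotonicity give $1-(1-s)^K\ge(1-(1-1/K)^K)\min\{1,Ks\}$. ∎

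## EC.2. Proofs for Theorem 1

**Proof of Lemma 3.** Fix $z$. Let $\mathbb E_S$ average over $S\sim y$, and let $\tilde p(S)$ be the choice probabilities under $\bar v$. Since $\underline v\le v\le\bar v$, we have $\tilde p(S)\ge\rho(S)p(S)$ in every coordinate, including $0$. Both are probability vectors. Hence $\beta_i=1-\mathbb E_S[\rho p_i]/\tilde x_i$ satisfies
$$\beta_i\ge0,\qquad \sum_i(\tilde x_i-x_i)_+\le\sum_i\tilde x_i\beta_i\le\varepsilon.$$

Put $\alpha_i=\mathbb E_S[(\bar v_i-v_i)p_0(S)\mathbf 1[i\in S]]$. The integrand is at most $\min\{1,(1-\rho)/\rho\}\le2(1-\rho)$, so $0\le\alpha_i\le2\varepsilon$. By (2) and $p_i(S)=v_ip_0(S)$ for $i\in S$,
$$\mathbb E_m\widehat G_i=Kq\big[r_i(1+\alpha_i)-(r_i-g_i)(1-\beta_i)\big]=Kq\big[g_i+r_i\alpha_i+(r_i-g_i)\beta_i\big].\tag{5}$$
Thus $\langle\mathbb E_m\widehat G,x^*\rangle\ge Kq\langle g,x^*\rangle$, while
$$\langle\mathbb E_m\widehat G,\tilde x\rangle\le Kq(\langle g,\tilde x\rangle+3\varepsilon)\le Kq(\langle g,x\rangle+4\varepsilon).$$
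This proves the first claim.

Let $k$ be the number of type-$z$ arrivals. The positive terms in $\widehat G_i$ sum to at most $2k$, and $\mathbb E_mk^2\le K^2q$. Apart from the factor $U_i$, the subtracted terms form a sum of $K$ i.i.d. variables with mean at most $q$ and second moment at most $q/\tilde x_i$. Therefore
$$\mathbb E_m\widehat G_i^2\le4K^2q+Kq/\tilde x_i+K^2q^2.$$
Multiply by $\tilde x_i$ and sum. ∎

**Proof of Lemma 4.** The successive outcomes counted by $n_{zi}$ are i.i.d. Bernoulli variables with mean $\nu=v_{zi}/(1+v_{zi})$, whatever the assortments. Chernoff's bound and $\mathrm{kl}(p,\nu)\ge(\sqrt p-\sqrt\nu)^2$ give
$$\mathbb P\big(|\sqrt Y-\sqrt{n\nu}|>\sqrt L\big)\le2e^{-L}$$
for each fixed $n$. A union bound over pairs and $n\le T$ proves the first claim.

Fix a pair $(z,i)$ and write $n'=n\vee1$. We have $\sqrt{\nu^+}-\sqrt{\nu^-}\le2\sqrt{L/n'}$, and $\nu\mapsto\nu/(1-\nu)$ is $4$-Lipschitz on $[0,1/2]$. Hence $\bar v-\underline v\le16\sqrt{\bar vL/n'}$. Define
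$$\lambda=Kq_z\tilde x_{zi},\qquad \theta=\min\{1,\lambda/(\bar vn')\}.$$
The definition of $\rho$ gives $\varepsilon_z=\sum_i\tilde x_{zi}(\bar v_{zi}-\underline v_{zi})/\bar v_{zi}$. The pair's contribution to $Kq_z\varepsilon_z$ is therefore at most
$$\lambda\min\{1,16\sqrt{L/(\bar vn')}\}\le16\sqrt{L\lambda\theta}+\lambda\theta.\tag{6}$$

For $m<\tau$, the increment $\Delta n$ is conditionally binomial with mean at least $\lambda/\bar v$, because $p_0\ge\tilde p_0$. Lemma EC.1 gives $\theta\le2\mathbb E_m\min\{1,\Delta n/n'\}$. Since $\min\{1,u\}\le\log_2(1+u)$, on every path
$$\sum_m\min\{1,\Delta n/n'\}\le\ell:=1+\log_2T.$$
It follows that
$$\mathbb E\sum_{m<\tau}\theta\le2\ell,\qquad \mathbb E\sum_{m<\tau}\lambda\theta\le2K\ell\;\mathbb E\max_m\tilde x_{mzi}.$$

The projection satisfies $\tilde x_z\le w_z$: otherwise, its coordinatewise minimum with $w_z$ would be feasible by Lemma 2 and have smaller divergence. Also, $\eta\widehat G_{zi}\le2\eta k_{mz}\le1$, where $k_{mz}$ counts type-$z$ arrivals. Thus
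$$\tilde x_{m+1,zi}\le(1+4\eta k_{mz})\tilde x_{mzi},\qquad\text{and so}\qquad \sum_{z,i}\max_m\tilde x_{mzi}\le C+4\eta T.$$
The $\lambda$ sum to at most $T$ over all pairs and epochs. By Cauchy–Schwarz, the expected sum of (6) is at most
$$16\sqrt{2L\ell NCT}+2K\ell(C+4\eta T).$$
Both $KC$ and $K\eta T$ are at most $\sqrt{C(N+K)T}$. ∎

**Proof of Theorem 1.** Regret is at most $T$, so assume $T\ge C(N+K)$. Let $x^*$ be a best static policy. For $m<\tau$, Lemma 2 gives $x_z^*\in\mathcal X(\bar v_z)$. The projection inequality and $e^u\le1+u+u^2$ for $u\le1$ yield
$$\mathcal B(x_z^*,w_{mz})-\mathcal B(x_z^*,w_{m+1,z})\ge\eta\langle\widehat G_z,x_z^*-\tilde x_z\rangle-\eta^2\sum_i\tilde x_{zi}\widehat G_{zi}^2.$$
The initial divergence is at most $1+\log N$. Sum over types and $m<\tau$, noting that $\{m<\tau\}$ is determined before epoch $m$. The remaining epochs contribute at most $T\,\mathbb P(\tau\le M)\le1$. By (1) and Lemma 3,
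$$\mathrm{Reg}(T)\le1+\frac{C(1+\log N)}\eta+5\eta(N+K)T+4\,\mathbb E\sum_{m<\tau}\sum_zKq_{mz}\varepsilon_{mz}.$$
Lemma 4 completes the proof. ∎

## EC.3. Proofs for Theorem 2

**Proof of Lemma 5.** Each $F_m$ is nondecreasing, so we may assume that $x^*$ never shows the empty set. Fix a type. By Lemma 2, $x^*$ corresponds to a vector $e^*$ with $1\le|e^*|\le B$. Write $d_i=\min\{e_i,1-e_i\}$, $D=\sum_id_i$ and $W=1+\hat v\cdot e\le H$.

*Step 1: Linearization.* Let $R(S)=(1+\hat v(S))/(1+v(S))$, so $|R-1|\le N\delta\le1/2$. By Lemma 2, the true proposal probabilities $x$ correspond to the marginals $e'$ of the distribution proportional to $\mu_eR$. Its density relative to $\mu_e$ is within $4N\delta=b$ of one. Applying this to the events $\{i\in S\}$ and $\{i\notin S\}$ gives $|e_i'-e_i|\le bd_i$.

Set $\bar g=\langle g,x\rangle$ and $h_i=v_i(g_i-\bar g)\in[-1,1]$. Substitution shows that $\langle h,e'\rangle=\bar g$, and that
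$$(1+v\cdot e^*)\langle g,x^*-x\rangle=\langle h,e^*-e'\rangle\le\langle h,e^*-e\rangle+bD.\tag{7}$$
The factor $1+v\cdot e^*$ is at least one and is the same in every epoch.

*Step 2: The estimator.* Let $\mathbb E'_m$ also condition on epoch $m$ being a learning epoch. A customer of our type sees $i$ and chooses $0$ with probability
$$o_i=\frac1W\sum_{S\ni i}\mu_e(S)R(S).$$
Thus $|Wo_i/e_i-1|\le N\delta$ and $x_i=v_io_i$. By (2),
$$\mathbb E'_m\phi_i=qo_i\big(v_ig_i+(\hat v_i-v_i)r_i\big).$$
The mean of $W\phi_i/e_i$ is therefore within $(N+2)\delta$ of $qv_ig_i$. The mean of $\hat v_i\sum_k\phi_k$ is within $(N+1)\delta$ of $qv_i\bar g$. Hence $|\mathbb E'_m\hat h_i-qh_i|\le b$.

For $u\in[0,1]$, we have $|u-e_i|\le\pm(u-e_i)+2d_i$, with the plus sign when $e_i\le1/2$ and the minus sign otherwise. Consequently, for every $e^\circ\in[0,1]^N$,
$$q\langle h,e^\circ-e\rangle\le\langle\mathbb E'_m\tilde h,e^\circ-e\rangle+2bD.\tag{8}$$
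Moreover, $|\tilde h_i|\le W|\phi_i|/e_i+H$, $|\phi_i|\le1$ and $\mathbb E'_m\phi_i^2\le2o_i\le3e_i/W$. Since $H\ge3$, these give
$$d_i|\tilde h_i|\le2H,\qquad d_i^2\,\mathbb E'_m\tilde h_i^2\le4H^2d_i.\tag{9}$$

*Step 3: The update.* The divergence $\mathcal B_\psi(e^+,e)$ is a sum of $2N$ nonnegative terms $u-1-\log u$. Each $u$ is the ratio of the new to the old distance of a coordinate from an endpoint of $[0,1]$. Keep only the nearer endpoint for each coordinate. For $|a|\le1/2$,
$$\max_{u>0}\{a(u-1)-(u-1-\log u)\}=-a-\log(1-a)\le a^2.$$
Take $a=\pm\delta d_i\tilde h_i$, which is permitted by (9). The bracket in (3) is then at most $\delta^2\sum_id_i^2\tilde h_i^2$.

Let $e^1$ be the initial point and $e^\circ=(1-1/T)e^*+e^1/T$. The ratios in $\mathcal B_\psi(e^\circ,e^1)$ lie in $[1/T,N]$, so this divergence is at most $2N(N+\log T)$. Sum (3) over learning epochs and take expectations. Since the coin is fair and independent of the past,
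$$\mathbb E\sum_m\langle\mathbb E'_m\tilde h,e^\circ-e\rangle\le\frac{4N(N+\log T)}\delta+4H^2\delta\,\mathbb E\sum_mD.$$

Replacing $e^\circ$ by $e^*$ changes $\sum_mq\langle h,e^\circ-e\rangle$ by at most $N$. Together with (7) and (8), this gives
$$\mathbb E\sum_mq\langle g,x^*-x\rangle\le N+\frac{4N(N+\log T)}\delta+(4H^2\delta+3b)\,\mathbb E\sum_mD.$$
Here we divided by $1+v\cdot e^*\ge1$ after summing, which is valid because the right side is nonnegative. Finally, $3b\le4H^2\delta$. Multiply by $K$, sum over types and apply (1). ∎

**Proof of Lemma 6.** The modifications for different types occur on disjoint events, so their effects add. Fix a type, with $D$ as above, and let $P=q^2y^0p_0(S^0)$. The proposal case has probability $Pv_i$, and the no-proposal case has probability $P$.

If the first customer made no proposal, a proposal by the second to seller $k$ adds
$$f_k=\mathbb E[A_{kz}(1-s_k)^{K-2}]$$
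expected matches. If the first proposed to $i$, the values are the same except that $f_i$ becomes $f_i-\kappa_{zi}$. Put
$$\Delta=\sum_k\big(p_k(S^1)-p_k(S^0)\big)f_k\in[-1,1].$$
The gain over the static policy is exactly
$$Py^1\Big[(v_i-\hat v_i)\Delta+v_i\big(p_i(S^0)-p_i(S^1)\big)\kappa_{zi}\Big].\tag{10}$$

Either $i\notin S^1$ or $S^0\subsetneq S^1$. In both cases, $p_i(S^0)-p_i(S^1)\ge\omega^2/H^2$. The bracket in (10) is thus at least $\omega^4/H^2-\delta\ge\omega^4/(2H^2)$.

The support has at most $H$ assortments, so $y^0\ge1/H$ and $P\ge\omega^2/H^2$. Each $S\ne S^0$ has $\mu_e(S)\le Hy(S)\le Hy^1$. For every $k$, therefore, $d_k\le1-\mu_e(S^0)\le NHy^1$, and so $y^1\ge D/H^3$. Multiplying these bounds shows that (10) is at least $\omega^6D/(2H^7)$. ∎

**Proof of Theorem 2.** Initialization lasts at most $NC\lceil8L/\delta^2\rceil/\omega+K$ periods in expectation, and its regret is at most its length. Hoeffding's inequality gives $\|\hat v-v\|_\infty\le\delta$ except with probability at most $1/T$. The exceptional event adds at most one to regret.

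On the remaining event, each epoch is a steering epoch with probability $1/2$. Since $8KH^2\delta=\omega^6/(4H^7)$, Lemma 6 cancels the last term of Lemma 5. Thus
$$\mathrm{Reg}(T)\le c\Big(\frac{NCL}{\omega\delta^2}+\frac{CKN^2L}{\delta}\Big).$$
Substituting $\delta$ proves the theorem. ∎

## EC.4. Proof of Theorem 3

All customer weights below are $0$ or $1$. We may give each customer a fair coin that determines whether she is *willing*. She proposes exactly when she is willing and is shown a seller of weight one.

**Part (A).** Use $K$ sellers and give the others weight zero. There are $K$ *anchor* types, each of probability $1/(2K)$. Anchor $i$ has weight one only for seller $i$. The other $J=C-K\ge27K$ types are *ordinary*. Each has probability $1/(2J)$ and weight one for all $K$ sellers. Set $a=\frac14\sqrt{JK/T}$, so $aJ\le1/4$. Draw a hidden seller $\sigma_j$ uniformly and independently for each ordinary type $j$.

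Sellers are independent. In each epoch, seller $i$ finds her anchor type acceptable with probability $1/2$. She finds at most one ordinary type acceptable, and each has probability $a$ of being that type. If $\sigma_j=i$, type $j$ is acceptable only when the anchor is not. Otherwise it is acceptable only when the anchor is. She prefers an acceptable ordinary customer to an anchor, and breaks ties within a type uniformly.

Let $n_i$ indicate that she holds an anchor proposal. Given her proposals, she matches with probability
$$\frac{n_i}2+a\sum_{j\text{ present}}\big(1-n_i\mathbf 1[\sigma_j\ne i]\big).\tag{11}$$

*Rewards.* Let $n_i^*$ indicate that a willing anchor $i$ arrives in the epoch, and put $R_0=\frac12\mathbb E\sum_in_i^*$. Consider the static policy that shows anchors their own sellers and shows $\sigma_j$ to type $j$. Per epoch, it earns
$$R_0+aJ\Big(1-\Big(1-\frac1{4J}\Big)^K\Big)\ge R_0+\frac{aK}4-\frac{aK}{864}.$$

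For an arbitrary policy, (11) can only increase if we replace $n_i$ by $n_i^*$ and then count ordinary proposals with multiplicity. Each ordinary customer then contributes at most $a/2$ in expectation. Call her a *mistake* if she arrives in the first $\lfloor K/2\rfloor$ periods and is not shown her hidden seller. A mistake contributes at most
$$\frac a2\Big(1-\frac1{4K}\Big)^{K/2}\le\frac a2\cdot\frac89,$$
since a willing anchor may arrive later. Hence
$$\mathrm{Reg}(T)\ge\frac a{18}\mathbb E[\text{mistakes}]-\frac{aT}{864}.\tag{12}$$

*Information.* Fix $j$ and the other hidden sellers. Let $P_i$ be the law of the observations when $\sigma_j=i$, and let $P_0$ correspond to $j$ having no hidden seller. Under all of these laws, a seller accepts each ordinary type present with probability $a$. The choice laws under $P_0$ and $P_i$ differ only when seller $i$ holds proposals from both type $j$ and her anchor. The probabilities of accepting the anchor and of staying unmatched then differ by $a$, and all are at least $1/4$. Such a choice contributes at most $8a^2$ to relative entropy. Type $j$ makes at most $T/(4J)$ proposals in expectation, so
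$$\sum_i\mathrm{KL}(P_0\|P_i)\le2a^2T/J.$$
By (4) and Jensen's inequality, in any period the probability of showing $\sigma_j$ to a type-$j$ customer, averaged over $\sigma_j$, is at most
$$\frac1K+\sqrt{\frac{a^2T}{JK}}\le\frac34.$$
The expected number of mistakes is thus at least $M\lfloor K/2\rfloor/8\ge T/24$. By (12), the average regret is at least $aT/864\ge\sqrt{CKT}/4000$.

**Part (B).** Let $\epsilon=1/(9\sqrt T)$. In instance $+$, set $A_{iz}=1/4+\epsilon$ for $i=z$ and $A_{iz}=1/4-\epsilon$ otherwise. Reverse the signs in instance $-$. Write $\varphi(s)=1-(1-s)^K$.

For any static policy, the four numbers $s_i^\pm$ have average at most $1/16$. Concavity gives $F^+(x)+F^-(x)\le4\varphi(1/16)$. In each instance, sending each type to the seller who favors it earns $2\varphi(1/16+\epsilon/4)$. The two one-epoch regrets of any static policy are therefore nonnegative, and their sum is at least $\epsilon\varphi'(1/8)$.

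Even if the acceptability of every proposal is revealed, the relative entropy between the instances is at most $37T\epsilon^2<1/2$. Their total variation distance is at most $1/2$. Integrating over the common part of the two laws shows that the two regrets sum to at least $M\epsilon\varphi'(1/8)/2$, which proves the bound. For $K=1$, the sellers are MNL with weights $A_{iz}/(1-A_{iz})\le1$.

**Part (C).** Let $v\equiv1$ and $A_1=1/(8K)$. Take $A_2=1/(16K)$ in instance I and $A_2=1/(2K)$ in instance II. Both satisfy Assumption 1 as stated.

An additional proposal to a seller with constant $A_i=a$ adds between $a(1-Ka)$ and $a$ expected matches. Redirecting a willing customer to seller 1 in I, or to seller 2 in II, therefore gains at least $3/(64K)$. If $n$ counts displays of seller 2, then
$$\mathrm{Reg}_{\rm I}+\mathrm{Reg}_{\rm II}\ge\frac{3\Sigma}{128K},\qquad \Sigma=\mathbb E_{\rm I}n+\mathbb E_{\rm II}[T-n].$$
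Each such display contributes at most one to relative entropy. Applying (4) to $\{n\ge T/2\}$ gives $\Sigma\ge\frac T4e^{-\Sigma}$, and hence $\Sigma\ge\frac12\log(T/4)$. ∎

## EC.5. Proofs for the Extensions

**Proof of Theorem 4.** Assume $|\Pi|\ge2$ and $T\ge(N+K)\log|\Pi|$, as otherwise the claim is trivial. Maintain a distribution $w$ on $\Pi$, initially uniform, and draw a rule independently for each customer. Put
$$\tilde x_{zi}=\sum_\pi w_\pi\tilde p_{zi}(\pi(z)),\qquad \bar p_{zi}(S)=\min\{1/2,\ \tilde p_{zi}(S)+1-\rho_z(S)\}.$$
Writing $z=c_t$ in each summand, and taking $0/0=0$, define
$$\chi_{ti}=\frac{\mathbf 1[\zeta_t\ne i]}{1-\bar p_{zi}(S_t)}-\frac{\rho_z(S_t)\mathbf 1[\zeta_t=i]}{\tilde x_{zi}},\qquad \widehat G_\pi=\sum_t\Big(\sum_i\tilde p_{zi}(\pi(z))U_i\chi_{ti}+1-\rho_z(\pi(z))\Big).$$
After each epoch, multiply $w_\pi$ by $e^{\eta\widehat G_\pi}$ and normalize, with $\eta=\frac13\sqrt{\log|\Pi|/((N+K)T)}$. Note that $\eta\widehat G_\pi\le3\eta K\le1$.

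Lemma 1 holds with integrals in place of sums over types. Thus $F_m$ is concave in $w$, with $\partial_\pi F_m=K\mathbb E_z\langle g_z,p_z(\pi(z))\rangle$. The forecaster's guarantee implies $0\le\bar p_i-p_i\le2(1-\rho)$. As in (5), whenever $\tilde x_{zi}>0$,
$$\mathbb E_m[U_i\chi_{ti}\mid c_t=z]=g_{zi}+r_i\alpha_i+(r_i-g_{zi})\beta_i,$$
where now $0\le\alpha_i\le4\varepsilon_z$, $\beta_i\ge0$ and $\sum_i\tilde x_{zi}\beta_i\le\varepsilon_z$. Also $|\langle g,\tilde p-p\rangle|\le1-\rho$. It follows that
$$\mathbb E_m\widehat G_\pi\ge\partial_\pi F_m,\qquad \langle w,\mathbb E_m\widehat G\rangle\le\langle w,\nabla F_m\rangle+7K\mathbb E_z\varepsilon_z.$$

Bound $U_i$ by one in the subtracted terms of $\widehat G_\pi$. They become $K$ i.i.d. variables with mean at most one. Their second moment, averaged over $\pi\sim w$, is at most
$$\mathbb E_z\sum_{i,\pi}w_\pi\frac{\tilde p_{zi}(\pi(z))^2}{\tilde x_{zi}}\le N.$$
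Hence $\sum_\pi w_\pi\mathbb E_m\widehat G_\pi^2\le10K(N+K)$. The telescoping argument of Theorem 1 bounds regret by
$$\frac{\log|\Pi|}\eta+10\eta(N+K)T+7\,\mathbb E\sum_t\big(1-\rho_{c_t}(S_t)\big).\qquad∎$$

**Proof of Proposition 2.** Fix an epoch with $k_z$ arrivals of type $z$, and let $s_{ti}=x_{c_ti}A_{ic_t}$. For a period $t$ of type $z$, redefine
$$r_{zi}=\mathbb E\prod_{t'\ne t}(1-s_{t'i}),\qquad g_{zi}=\mathbb E\Big[A_{iz}\prod_{t'\ne t}(1-s_{t'i})\Big].$$
Then (2) holds with $r_{zi}$ in place of $r_i$. Adding independent proposals from $x^*$ to those from $x$ and applying a union bound gives
$$F_m(x^*)\le F_m(x)+\sum_zk_z\langle g_z,x_z^*\rangle.$$
The sum $\sum_zk_z\langle g_z,x_z\rangle$ is the expected number of sellers with exactly one acceptable proposal, so it is at most $F_m(x)$. Therefore
$$F_m(x^*)-2F_m(x)\le\sum_zk_z\langle g_z,x_z^*-x_z\rangle.$$
Use this in place of (1). The proofs in §EC.2 apply with $k_z$ in place of $Kq_z$, because periods of the same type remain i.i.d. within the epoch. ∎
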